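\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\def\V{{\mathcal V}}
\def\W{{\mathcal W}}
\def\E{{\mathcal E}}
\def\NR{{\mathcal N}}
\def\LL{{\mathcal L}}
\def\FW{{\mathfrak W}}
\def\FV{{\mathfrak V}}
\def\FT{{\mathfrak T}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\N{{\mathbb N}}
\def\TT{{\mathbb T}}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{A spectral criterion for uniform normality\\ to exclude relaxation gaps in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
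An optimal control problem with a final constraint has an \emph{infimum gap} when enlarging its family of controls lowers the infimum. In finite dimension no gap occurs at a \emph{normal} process. This goes back to Warga for relaxation, and Palladino and Rampazzo proved it for extensions in which the original controls are abundant. We determine when the principle survives for the relaxation of an equation $\dot y=Ay+f(t,y,w)$ in a separable Hilbert space. Here $A$ generates a $C_0$-semigroup, $f$ has linear growth and a bounded, uniformly continuous $y$-derivative, and the target is closed and convex, of any codimension. Normality is meant in a uniform sense, which is the usual one in finite dimension. We prove that normality excludes gaps for all such $f$ and targets \emph{if and only if} the resolvent norm of $A$ has zero upper uniform mean along a vertical line. Thus the principle holds for the Schr\"odinger group on spheres and on the square $2$-torus. It fails, for some $f$ affine in the state and a one-point target, for the Schr\"odinger group on the cubic $3$-torus and for the vibrating string. The obstruction is a resonance between fast switching and high modes. Under the spectral condition we avoid it by sweeping the switching frequency.
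\end{abstract}

\section{Introduction}

Relaxed controls are introduced in order to have minimizers, and they do no harm as long as ordinary controls can imitate them. A final constraint may spoil this. Ordinary trajectories can come arbitrarily close to a feasible relaxed trajectory and yet all miss the target. The relaxed infimum may then be smaller than the original one, and one speaks of an \emph{infimum gap}. For finite-dimensional systems there is an established safeguard:
\begin{center}
{\bf (A)} \emph{There is no infimum gap at a normal process.}
\end{center}
A process is normal if it does not satisfy the Maximum Principle with zero cost multiplier.

Principle {\bf (A)} originates in the work of Warga \cite{Wa1,Wa2}. It was developed for relaxation in \cite{PV}, for impulsive extensions in \cite{MRV}, and for general extensions with state constraints in \cite{FM}. Palladino and Rampazzo \cite{PR} asked which hypotheses make {\bf (A)} true in general. They showed that it is enough for the original controls to be \emph{abundant}, in the sense of Warga and Ka\'skosz \cite{Kas}, as happens when they are dense and closed under concatenation. Higher-order versions for impulsive problems are in \cite{MPR1,MPR2}.

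The proof in \cite{PR} rests on a finite-dimensional fixed point argument. It has no evident counterpart when the whole final state of a partial differential equation is prescribed. This leads to the following question.

\medskip
{\bf Q.} \emph{For which evolution equations is {\bf (A)} true, if the target may have infinite codimension?}
\medskip

We answer it for the relaxation of semilinear equations
\[
(E)\qquad\qquad \dot y(t)=Ay(t)+f(t,y(t),v(t)),\qquad y(0)=\bar y,\qquad y(T)\in\FT,
\]
in a separable Hilbert space $X$. The operator $A$ generates a $C_0$-semigroup and the target $\FT$ is closed and convex. The map $f$ has linear growth and is $C^1$ in $y$, with bounded and uniformly continuous derivative; see Hypothesis (SH) in Section \ref{sec:gaps}. The set of control values need not be compact, so distributed controls are allowed. Boundary controls are not covered.

In infinite dimension the mere absence of abnormal multipliers is too weak, even for $A=0$, because Lyapunov's convexity theorem fails (Appendix \ref{app:lyap}). We therefore call a process \emph{normal} when all unit covectors violate the abnormal Maximum Principle by a fixed amount (Definition \ref{def:normal}). This is the dual form of the usual surjectivity condition on the linearized problem. In finite dimension it is ordinary normality.

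Call $A$ \emph{thin} if, for some $\sigma$ larger than the growth bound of the semigroup,
\begin{equation}\label{thin}
\lim_{L\to\infty}\ \sup_{a\in\R}\ \frac1L\int_a^{a+L}\big\|(\sigma+i\omega-A)^{-1}\big\|\,d\omega=0 .
\end{equation}
Our main result, Theorem \ref{main}, is the following.
\begin{center}
\emph{Principle {\bf (A)} holds for all data satisfying {\rm (SH)} if and only if $A$ is thin.}
\end{center}
If $A$ is not thin, we construct a system, affine in the state, which has a normal feasible relaxed process and \emph{no feasible ordinary process at all}. Its ordinary controls are dense and closed under concatenation. When $A$ generates a group, the target is a single point.

For a unitary group, \eqref{thin} says that the unit intervals met by the spectrum have zero upper Banach density. So the validity of {\bf (A)} may depend on arithmetic. It holds for the Schr\"odinger group on the square $2$-torus, because few integers are sums of two squares, and it fails on the cubic $3$-torus.

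The mechanism is as follows. To hit the target exactly, one approximates the relaxed control by a rapidly switching one and then corrects the final error. For the correction one needs the linearized flows to be close \emph{in operator norm}. We call this \emph{$C^1$-approximability}, and it takes over the role of abundance. Ordinary averaging gives only strong convergence, because a control that switches at frequency $N$ resonates with pairs of modes whose frequencies differ by about $N$. If $A$ is thin, we switch according to the phase $Nt^2$ instead of $Nt$. This \emph{chirp} spreads its energy evenly over a band of width of order $N$, most of which the semigroup does not see. If $A$ is not thin, a single bounded operator can be made to resonate with every switching pattern.

Let us describe the closest work in infinite dimension. The density of ordinary trajectories among relaxed ones is classical \cite{Fr1,Fa}. It is used in mixed-integer control of evolution equations \cite{HS}, where it gives approximate feasibility. Maximum principles with final constraints are proved under finite codimensionality conditions in \cite{Fa,LY,LLZ}, and open mapping theorems on spaces of controls in \cite{Fr2}. Our correction step uses the method of these works, namely Ekeland's principle with diffuse needle variations. Our use of Plancherel's theorem for resolvents is modelled on the characterization of norm-continuous semigroups in Hilbert space \cite{Yo}, \cite[Section II.4]{EN}. To our knowledge, the operator-norm averaging theorem, the failure of {\bf (A)} under uniform normality, and the criterion \eqref{thin} are new.

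Section \ref{sec:thin} contains the estimate for chirps. Gaps and normality are defined in Section \ref{sec:gaps}, and $C^1$-approximability is studied in Section \ref{sec:C1}. The main results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:appl} applies them to dispersive and wave equations.

\subsection{Basic notions and notation}

\subsubsection{Semigroups and evolution operators}
Throughout, $X$ is a separable real Hilbert space; a complex space is regarded as a real one. Resolvents and spectra refer to the complexification $X_\C$. The space $\LL(X)$ of bounded operators carries the operator norm. The operator $A$ generates a $C_0$-semigroup $e^{tA}$ on $X$, and $T>0$ is fixed. Solutions are mild solutions, and integrals containing the semigroup are taken in the strong sense. The letter $C$ denotes constants which may change from line to line.

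For a bounded, Bochner measurable $B:[0,T]\to\LL(X)$, let $\Phi_B(t,s)$, $0\le s\le t\le T$, be the evolution operator of $\dot z=Az+B(t)z$. Its norm is bounded in terms of $A$, $T$ and $\sup\|B\|$. Duhamel's formula reads
\begin{equation}\label{duh}
\Phi_B(t,s)-\Phi_{\tilde B}(t,s)=\int_s^t\Phi_B(t,\tau)\big(B(\tau)-\tilde B(\tau)\big)\Phi_{\tilde B}(\tau,s)\,d\tau .
\end{equation}

\subsubsection{Densities and oscillatory integrals}
The \emph{upper Banach density} of $\Lambda\subset\Z$ is
\[
d^*(\Lambda)=\lim_{L\to\infty}\ \sup_{a}\ \frac{\#(\Lambda\cap[a,a+L))}{L}.
\]
It is translation invariant and finitely subadditive. We write $\TT=\R/2\pi\Z$, with normalized Lebesgue measure, and $\widehat r(\omega)=\int_\R r(t)e^{-i\omega t}dt$.

For $[a,b]\subset[0,T]$, $\gamma\in C^1([a,b])$, $|N|\ge1$ and $\omega\in\R$, one has
\begin{equation}\label{vdc}
\Big|\int_a^b\gamma(\tau)e^{i(N\tau^2-\omega\tau)}d\tau\Big|^2\le C_T\Big(\sup|\gamma|+\int_a^b|\gamma'|\Big)^2\frac{|N|}{N^2+\omega^2}.
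\end{equation}
This is van der Corput's lemma \cite[Chapter VIII, \S1.2]{St}. The second derivative test bounds the integral by a multiple of $|N|^{-1/2}$. For $|\omega|\ge4T|N|$ the first derivative test bounds it by a multiple of $|\omega|^{-1}$. Approximation by step functions then gives
\begin{equation}\label{RL}
\int_a^b\cos(N\tau^2+\theta)\varphi(\tau)\,d\tau\longrightarrow0\qquad(N\to\infty),
\end{equation}
uniformly in $a,b,\theta$ and in $\varphi$ ranging over a bounded, uniformly equicontinuous family of functions with values in a Banach space.

\section{Thin generators and chirps}\label{sec:thin}

\subsection{Thin generators}
Fix $\sigma$ larger than the growth bound and set $\rho(\omega)=\|(\sigma+i\omega-A)^{-1}\|$.

\begin{lma}\label{lem:thin}
Condition \eqref{thin} does not depend on $\sigma$. It holds if and only if
\[
d^*\{n\in\N:\rho(n)\ge\eps\}=0\qquad\text{for all }\eps>0 .
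\]
If $A$ is skew-adjoint, it holds if and only if $d^*(Z_A)=0$, where
\[
Z_A=\{n\in\Z:\ \operatorname{spec}(A)\cap i[n,n+1)\neq\emptyset\}.
\]
\end{lma}

\begin{proof}
The function $\rho$ is bounded, and it is even because $A$ is real. By the resolvent identity, $\rho(\omega)$ changes at most by a factor independent of $\omega$ when $\sigma$ is changed or when $\omega$ moves by at most $1$. This gives the first two assertions.

If $A$ is skew-adjoint, then $1/\rho(\omega)$ is the distance from $\sigma+i\omega$ to the spectrum. Hence each set $\{n\in\Z:\rho(n)\ge\eps\}$ lies in finitely many translates of $Z_A$, and it contains $Z_A$ when $\eps$ is small.
\end{proof}

\subsection{Non-resonant operators}

\begin{definition}\label{def:nr}
An operator $B\in\LL(X)$ is \emph{non-resonant} if
\[
\Big\|\int_a^b\cos(N\tau^2+\theta)\,e^{(t-\tau)A}Be^{(\tau-s)A}\,d\tau\Big\|\longrightarrow0\qquad(N\to\infty),
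\]
uniformly in $\theta\in\TT$ and $0\le s\le a\le b\le t\le T$. The non-resonant operators form a closed subspace $\NR$ of $\LL(X)$.
\end{definition}

\begin{thm}\label{thm:chirp}
Every compact operator is non-resonant. If $A$ is thin, then every bounded operator is non-resonant.
\end{thm}

\begin{proof}
The semigroup and its adjoint are strongly continuous. So, if $B$ has rank one, the functions $\tau\mapsto e^{(t-\tau)A}Be^{(\tau-s)A}$ are uniformly equicontinuous in operator norm, and \eqref{RL} applies. Since $\NR$ is a closed subspace, it contains all compact operators.

Now let $A$ be thin. We work in $X_\C$. Subtracting a constant from $A$ multiplies the integral in Definition \ref{def:nr} by a scalar that is bounded above and below. We may therefore assume $\|e^{tA}\|\le Me^{-t}$ and $\sigma=0$. Put $R(\omega)=(i\omega-A)^{-1}$, so that $0<\rho=\|R\|\le M$. By Plancherel's theorem,
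\begin{equation}\label{planch}
\int_\R|R(\omega)x|^2d\omega\le\pi M^2|x|^2,\qquad \int_\R|R(\omega)^*x|^2d\omega\le\pi M^2|x|^2 .
\end{equation}

\emph{Step 1: a weighted estimate.} Let $r$ be a bounded measurable function supported in $[s,t]$, and set
\[
W=\int_s^t r(\tau)\,(t-\tau)(\tau-s)\,e^{(t-\tau)A}Be^{(\tau-s)A}\,d\tau,\qquad
\Theta^2=\sup_{\omega'}\int_\R|\widehat r(\omega'-\omega)|^2\rho(\omega)^2d\omega .
\]
We claim that
\begin{equation}\label{key}
\|W\|\le M^3\|B\|\,\Theta .
\end{equation}
Let $G(\tau)=\tau e^{\tau A}$ for $\tau\ge0$ and $G(\tau)=0$ otherwise. For $x,\eta\in X_\C$,
\[
\la Wx,\eta\ra=\int_\R r(\tau)\big\la BG(\tau-s)x,\ G(t-\tau)^*\eta\big\ra\,d\tau .
\]
The two vector functions in this integral have Fourier transforms $e^{-i\omega s}BR(\omega)^2x$ and $e^{-i\omega t}(R(\omega)^*)^2\eta$. Apply Plancherel's theorem and move one factor $R^*$ to the left of the scalar product:
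\[
4\pi^2|\la Wx,\eta\ra|\le\iint|\widehat r(\omega'-\omega)|\ \big|R(\omega')BR(\omega)^2x\big|\ \big|R(\omega')^*\eta\big|\,d\omega\,d\omega' .
\]
By the Cauchy--Schwarz inequality the right-hand side is at most $\sqrt{I_1I_2}$, where
\begin{align*}
I_1&=\iint|\widehat r(\omega'-\omega)|^2\rho(\omega)^2|R(\omega')^*\eta|^2\,d\omega\,d\omega',\\
I_2&=\iint\rho(\omega)^{-2}\big|R(\omega')BR(\omega)^2x\big|^2\,d\omega'\,d\omega .
\end{align*}
By \eqref{planch}, $I_1\le\pi M^2\Theta^2|\eta|^2$. In $I_2$ we integrate first in $\omega'$ and use $|R(\omega)^2x|\le\rho(\omega)|R(\omega)x|$. This gives $I_2\le\pi^2M^4\|B\|^2|x|^2$, and \eqref{key} follows.

\emph{Step 2: chirps.} Fix $\eps>0$ and take
\[
r(\tau)=\frac{\cos(N\tau^2+\theta)}{(t-\tau)(\tau-s)}\quad\text{on }[a,b]\cap[s+\eps,t-\eps],\qquad r=0\quad\text{elsewhere}.
\]
Then $W$ differs from the integral in Definition \ref{def:nr} by at most $2\eps M^2\|B\|$. By \eqref{vdc}, $|\widehat r(\omega)|^2\le C_\eps N/(N^2+\omega^2)$, with $C_\eps$ independent of $s,a,b,t,\theta$. Cutting $\R$ into intervals of length $N$, we obtain
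\[
\Theta^2\le C_\eps M\Big(\sum_{k\in\Z}\frac1{1+k^2}\Big)\ \sup_{\omega_0}\frac1N\int_{\omega_0}^{\omega_0+N}\rho(\omega)\,d\omega .
\]
This tends to $0$ by \eqref{thin}. Since $\eps$ is arbitrary, $B\in\NR$.
\end{proof}

\begin{remark}
Periodic switching would not do, even for thin generators. Let $A=i\partial_x^2$ on $L^2(\TT;\C)$ and let $B$ be multiplication by $e^{ix}$. Then $e^{-\tau A}Be^{\tau A}$ maps $e^{ikx}$ to $e^{i(2k+1)\tau}e^{i(k+1)x}$. For every $N$ there is $k$ with $|2k+1-N|\le1$. So, for $0<b\le1$, the norm of $\int_0^b\cos(N\tau)e^{-\tau A}Be^{\tau A}d\tau$ is at least $b/4-O(1/N)$.
\end{remark}

Integrals of this kind control the whole evolution operator.

\begin{lma}\label{lem:evol}
Let $\sup\|B\|,\ \sup\|\tilde B\|\le c$, and set
\[
\Xi(t,s)=\int_s^te^{(t-\tau)A}\big(B(\tau)-\tilde B(\tau)\big)e^{(\tau-s)A}d\tau .
\]
Then $\sup_{s\le t}\|\Phi_B(t,s)-\Phi_{\tilde B}(t,s)\|\le C\sup_{s\le t}\|\Xi(t,s)\|$, with $C=C(A,T,c)$.
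\end{lma}

\begin{proof}
Two special cases of \eqref{duh} are
\begin{align*}
\Phi_B(t,\tau)&=e^{(t-\tau)A}+\int_\tau^t\Phi_B(t,b)B(b)e^{(b-\tau)A}db,\\
\Phi_{\tilde B}(\tau,s)&=e^{(\tau-s)A}+\int_s^\tau e^{(\tau-a)A}\tilde B(a)\Phi_{\tilde B}(a,s)\,da .
\end{align*}
Insert them in \eqref{duh}. By Fubini's theorem, $\Phi_B(t,s)-\Phi_{\tilde B}(t,s)$ equals
\begin{multline*}
\Xi(t,s)+\int_s^t\Phi_B(t,b)B(b)\,\Xi(b,s)\,db+\int_s^t\Xi(t,a)\tilde B(a)\Phi_{\tilde B}(a,s)\,da\\
+\iint_{s\le a\le b\le t}\Phi_B(t,b)B(b)\,\Xi(b,a)\,\tilde B(a)\Phi_{\tilde B}(a,s)\,da\,db .
\end{multline*}
Each of the four terms has the required bound.
\end{proof}

\section{Gaps and normality}\label{sec:gaps}

\subsection{Original and extended controls}
By \emph{data} we mean a tuple $(\FW,\FV,f,\bar y,\FT)$ as in the following hypothesis.

\medskip
\noindent{\bf Hypothesis (SH).}
\begin{itemize}
\item[(i)] $\FW$ is a complete separable metric space, and $\FV\subset\FW$ is dense.
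\item[(ii)] $f:[0,T]\times X\times\FW\to X$ is continuous and Fr\'echet differentiable in $y$. The derivative $f_y$ is continuous with values in $\LL(X)$.
\item[(iii)] There are a constant $c$ and a modulus of continuity $\varpi$ such that, for all $t,y,y',w$,
\[
|f(t,0,w)|+\|f_y(t,y,w)\|\le c,\qquad\|f_y(t,y,w)-f_y(t,y',w)\|\le\varpi(|y-y'|).
\]
\item[(iv)] $\bar y\in X$, and the target $\FT\subset X$ is closed and convex.
\end{itemize}

The \emph{original} family $\V$ consists of the Borel maps $v:[0,T]\to\FW$ with values in $\FV$. The \emph{extended} family $\W$ consists of the Borel maps $\mu$ from $[0,T]$ to the probability measures on $\FW$. We identify $v$ with $\delta_{v(\cdot)}$, so that $\V\subset\W$. The case $\FV=\FW$ is the usual relaxation.

Put $f(t,y,\mu)=\int f(t,y,w)\,\mu(t)(dw)$, and define $f_y(t,y,\mu)$ in the same way. Each $\mu\in\W$ has a unique trajectory $y[\mu]$, which solves $\dot y=Ay+f(t,y,\mu)$, $y(0)=\bar y$. The \emph{process} $(y[\mu],\mu)$ is \emph{feasible} if $y[\mu](T)\in\FT$. We write $\Phi[\mu]$ for the evolution operator $\Phi_B$ with $B(t)=f_y(t,y[\mu](t),\mu)$. By Gronwall's lemma, $y[\mu](t)$, $f(t,y[\mu](t),w)$ and $\Phi[\mu](t,s)$ are bounded uniformly in all their arguments.

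\begin{remark}\label{rem:local}
The results that exclude gaps are local. For them it is enough that (iii) hold on bounded subsets of $X$, since $f$ can be multiplied by a smooth cut-off function of $|y|^2$.
\end{remark}

\subsection{Infimum gaps}

\begin{definition}
A feasible extended process $(\hat y,\hat\mu)$ has an \emph{infimum gap} if there is $r>0$ such that no feasible original process $(y,v)$ satisfies $\|y-\hat y\|_\infty<r$.
\end{definition}

As observed in \cite{PR}, the cost plays no part in this notion. For any continuous $\Psi:X\to\R$, it is equivalent to the existence of $r>0$ with
\[
\Psi(\hat y(T))<\inf\big\{\Psi(y[v](T)):\ v\in\V,\ y[v](T)\in\FT,\ \|y[v]-\hat y\|_\infty<r\big\}.
\]
In particular, if a minimizer of the extended problem has no gap, then the original and extended infima coincide.

\subsection{Normal processes}
Let $(\hat y,\hat\mu)$ be feasible and put $\hat\Phi=\Phi[\hat\mu]$. The end-points of the linearized system are
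\[
\zeta[\mu]=\int_0^T\hat\Phi(T,t)\big(f(t,\hat y(t),\mu)-f(t,\hat y(t),\hat\mu)\big)dt,\qquad\mu\in\W .
\]
For $\lambda\in X$, let $p_\lambda(t)=\hat\Phi(T,t)^*\lambda$ be the adjoint path with final value $\lambda$. Define
\begin{align*}
H(\lambda)&=\int_0^T\sup_{w\in\FW}\big\la p_\lambda(t),\,f(t,\hat y(t),w)-f(t,\hat y(t),\hat\mu)\big\ra\,dt,\\
\E(\lambda)&=H(\lambda)+\sup_{z\in\FT}\la\lambda,\hat y(T)-z\ra .
\end{align*}
The supremum over $w$ may be taken over a countable dense subset of $\FV$. Hence
\begin{equation}\label{support}
H(\lambda)=\sup_{v\in\V}\la\lambda,\zeta[v]\ra=\sup_{\mu\in\W}\la\lambda,\zeta[\mu]\ra .
\end{equation}
Both terms of $\E$ are nonnegative. The first vanishes exactly when the maximum condition holds, and the second exactly when the transversality condition holds. Thus the \emph{abnormal multipliers} are the vectors $\lambda\ne0$ with $\E(\lambda)=0$.

\begin{definition}\label{def:normal}
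The process $(\hat y,\hat\mu)$ is \emph{uniformly normal}, or briefly \emph{normal}, if there is $\kappa>0$ such that $\E(\lambda)\ge\kappa|\lambda|$ for all $\lambda\in X$.
\end{definition}

\begin{lma}\label{lem:codim}
Suppose that there are $\kappa>0$ and a compact operator $K_0$ on $X$ such that
\begin{equation}\label{codim}
\E(\lambda)+|K_0\lambda|\ge\kappa|\lambda|\qquad\text{for all }\lambda\in X .
\end{equation}
Then the process is normal if and only if it has no abnormal multiplier.
\end{lma}

\begin{proof}
A normal process clearly has no abnormal multiplier. If the process is not normal, there are unit vectors $\lambda_k$ with $\E(\lambda_k)\to0$ and $\lambda_k\rightharpoonup\lambda$. By \eqref{codim}, $|K_0\lambda|\ge\kappa$, so $\lambda\neq0$. By \eqref{support}, $\E$ is weakly lower semicontinuous, so $\E(\lambda)=0$.
\end{proof}

Condition \eqref{codim} is automatic when $\dim X<\infty$. In general it is a finite codimensionality condition of the kind studied in \cite{LLZ}.

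\section{$C^1$-approximability}\label{sec:C1}

Given an extended process $(\hat y,\hat\mu)$, put $\hat\Phi=\Phi[\hat\mu]$ and
\[
\Delta(v)=\|y[v]-\hat y\|_\infty+\sup_{s\le t}\big\|\Phi[v](t,s)-\hat\Phi(t,s)\big\| .
\]

\begin{definition}
The process $(\hat y,\hat\mu)$ is \emph{$C^1$-approximable} if $\inf_{v\in\V}\Delta(v)=0$.
\end{definition}

For a function $F$ on $[0,T]\times\TT$ and given $N,\theta_0$, write $F^\sharp(t)=F(t,Nt^2+\theta_0)$.

\begin{lma}[Averaging along a chirp]\label{lem:avg}
Let $F_0,F_1,F_2$ be bounded Borel maps on $[0,T]\times\TT$ with separable ranges in $X$, $\NR$ and $\R$, respectively. Suppose that $\int_\TT F_i(t,\theta)\,d\theta=0$ for all $t$ and $i$. Then $N$ and $\theta_0$ can be chosen so that the three quantities
\[
\sup_t\Big|\int_0^te^{(t-\tau)A}F_0^\sharp(\tau)d\tau\Big|,\qquad
\sup_{s\le t}\Big\|\int_s^te^{(t-\tau)A}F_1^\sharp(\tau)e^{(\tau-s)A}d\tau\Big\|,\qquad
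\Big|\int_0^TF_2^\sharp(\tau)d\tau\Big|
\]
are simultaneously as small as we wish.
\end{lma}

\begin{proof}
Let $\eps>0$. There are functions $G_i$ with $\sum_i\|F_i-G_i\|_{L^1}\le\eps$, each a finite sum of terms
\[
\mathbf 1_I(t)\cos(k\theta+\theta_1)\,e .
\]
Here $I$ is an interval and $e$ lies in $X$, $\NR$ or $\R$. We can take $k\ge1$ because the $F_i$ have zero mean.

For every $N$, the mean over $\theta_0$ of $\sum_i\|F_i^\sharp-G_i^\sharp\|_{L^1(0,T)}$ equals $\sum_i\|F_i-G_i\|_{L^1}$. So this sum is at most $\eps$ for some $\theta_0=\theta_0(N)$. For that choice, replacing $F_i$ by $G_i$ changes the three quantities by at most $C\eps$. For the $G_i$ they tend to $0$ as $N\to\infty$, uniformly in $\theta_0$, by \eqref{RL} and Definition \ref{def:nr}.
\end{proof}

\begin{thm}\label{thm:C1}
Assume {\rm (SH)} and let $(\hat y,\hat\mu)$ be an extended process. Then $\hat y$ is a uniform limit of original trajectories. If
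\begin{equation}\label{NRcond}
f_y(t,\hat y(t),w)-f_y(t,\hat y(t),w')\in\NR\qquad\text{for all }t\in[0,T],\ w,w'\in\FW,
\end{equation}
then $(\hat y,\hat\mu)$ is $C^1$-approximable.
\end{thm}

\begin{proof}
There is a Borel map $U:[0,T]\times\TT\to\FW$ such that $U(t,\cdot)$ has law $\hat\mu(t)$ for each $t$; see \cite[Lemma 3.22]{Kal}. Let $v=U^\sharp$ and
\[
F_0(t,\theta)=f(t,\hat y(t),U(t,\theta))-f(t,\hat y(t),\hat\mu).
\]
Gronwall's lemma gives
\begin{equation}\label{gron}
\|y[v]-\hat y\|_\infty\le C\sup_t\Big|\int_0^te^{(t-\tau)A}F_0^\sharp(\tau)\,d\tau\Big| .
\end{equation}

Under \eqref{NRcond}, set also $F_1(t,\theta)=f_y(t,\hat y(t),U(t,\theta))-f_y(t,\hat y(t),\hat\mu)$. This map takes values in the closed subspace $\NR$. Its range is separable because $f_y$ is continuous and $\FW$ is separable. The coefficients of the two linearized equations satisfy
\[
\big\|f_y(t,y[v](t),v(t))-f_y(t,\hat y(t),\hat\mu)-F_1^\sharp(t)\big\|\le\varpi(\|y[v]-\hat y\|_\infty).
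\]
So Lemmas \ref{lem:avg} and \ref{lem:evol} prove both assertions, except that $v$ takes its values in $\FW$.

Finally, $v$ is a pointwise limit of countably valued controls $v_k\in\V$. By dominated convergence, Gronwall's lemma and \eqref{duh}, we have $y[v_k]\to y[v]$ uniformly and $\Phi[v_k]\to\Phi[v]$ uniformly in operator norm.
\end{proof}

\section{The main result}\label{sec:main}

\begin{thm}[Correction of the final error]\label{thm:corr}
Assume {\rm (SH)}. A feasible extended process which is normal and $C^1$-approximable has no infimum gap.
\end{thm}

\begin{thm}[{\sc Spectral No-Gap Criterion}]\label{main}
Let $A$ generate a $C_0$-semigroup on a separable Hilbert space, and let $T>0$. The following are equivalent.
\begin{itemize}
\item[(i)] $A$ is thin.
\item[(ii)] For all data satisfying {\rm (SH)}, every extended process is $C^1$-approximable.
\item[(iii)] For all data satisfying {\rm (SH)}, no uniformly normal feasible extended process has an infimum gap.
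\end{itemize}
If $A$ is not thin, there are data satisfying {\rm (SH)} with a uniformly normal feasible extended process and no feasible original process. In these data $f$ is affine in $y$ and smooth in $t$. The set $\FV=\FW$ is the product of $\{-1,1\}$ with a closed bounded convex subset of a Hilbert space. The target is a closed affine subspace, and it can be taken to be a point if $A$ generates a group.
\end{thm}

Theorems \ref{thm:chirp}, \ref{thm:C1} and \ref{thm:corr}, together with Lemma \ref{lem:codim}, also give a criterion for an individual system.

\begin{cor}\label{cor:ind}
Assume {\rm (SH)} and let $(\hat y,\hat\mu)$ be a feasible extended process satisfying \eqref{NRcond}. This holds if $A$ is thin. It also holds, for any $A$, if the differences in \eqref{NRcond} are compact. If $(\hat y,\hat\mu)$ has an infimum gap, then it is not uniformly normal. If in addition \eqref{codim} holds, then it has an abnormal multiplier.
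\end{cor}

\subsection{A verifiable sufficient condition for normality}

\begin{prop}\label{prop:obs}
Assume {\rm (SH)}, with $\FW=\FW_0\times\{h\in Y:|h|\le R\}$ and $f=f_0(t,y,w_0)+B_0h$. Here $Y$ is a separable Hilbert space and $B_0:Y\to X$ is bounded and linear. Let $(\hat y,\hat\mu)$ be feasible, with every $\hat\mu(t)$ supported in $\{|h|\le R'\}$ for some $R'<R$. If there is $c_1>0$ such that
\[
\int_0^T|B_0^*p_\lambda(t)|^2dt\ge c_1|\lambda|^2\qquad\text{for all }\lambda\in X,
\]
then the process is normal.
\end{prop}

\begin{proof}
We have $\E(\lambda)\ge H(\lambda)\ge(R-R')\int_0^T|B_0^*p_\lambda|\,dt$. Since $|B_0^*p_\lambda(t)|\le C|\lambda|$, the last integral is at least $c_1|\lambda|/C$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:corr}}
Identify controls that agree almost everywhere, and give $\V$ the metric
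\[
d_E(v,v')=\operatorname{meas}\{t:v(t)\ne v'(t)\}.
\]
It is complete, since a sequence with summable consecutive distances is eventually constant at almost every $t$. By Gronwall's lemma and \eqref{duh}, the functions $\Delta$ and
\[
\phi(v)=\operatorname{dist}(y[v](T),\FT)
\]
are uniformly continuous on $\V$. Moreover $\phi\le\Delta$. Let $\kappa$ be as in Definition \ref{def:normal}.

\medskip
\noindent{\bf Claim.} \emph{There is $\Delta_0>0$ with the following property. If $v\in\V$, $\Delta(v)\le\Delta_0$ and $\phi(v)>0$, then some $v'\in\V$ satisfies}
\begin{equation}\label{descent}
\phi(v')<\phi(v)-\frac{\kappa}{6T}\,d_E(v,v').
\end{equation}

Write $y=y[v]$. Let $z$ be the projection of $y(T)$ on $\FT$, and let $\lambda=(z-y(T))/\phi(v)$, a unit vector. For $z'\in\FT$ we have $\la\lambda,z'-z\ra\ge0$. Since the projection is nonexpansive,
\[
\la\lambda,\hat y(T)-z'\ra\le|\hat y(T)-z|\le|\hat y(T)-y(T)|\le\Delta(v).
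\]
Normality therefore gives $H(\lambda)\ge\kappa-\Delta(v)$. By \eqref{support} there is $v_1\in\V$ with
\[
\la\lambda,\zeta[v_1]\ra\ge\tfrac34\kappa-\Delta(v).
\]

Next we show that $|\zeta[v]|\le C\Delta(v)$. The difference $e=y-\hat y$ solves
\[
\dot e=Ae+f_y(t,\hat y,\hat\mu)e+\big(f(t,\hat y,v)-f(t,\hat y,\hat\mu)\big)+q,\qquad e(0)=0,
\]
with $|q|\le2c|e|$. Hence $\zeta[v]=e(T)-\int_0^T\hat\Phi(T,t)q(t)\,dt$, which gives the bound.

Now consider the variation at $v$ in the direction $v_1$,
\[
\zeta=\int_0^T\Phi[v](T,t)\big(f(t,y,v_1)-f(t,y,v)\big)dt .
\]
It differs from $\zeta[v_1]-\zeta[v]$ by at most $C\Delta(v)$, with $C$ independent of $v$ and $v_1$. This is where closeness in operator norm is used. If $\Delta_0$ is small, we conclude that $\la\lambda,\zeta\ra\ge\kappa/2$.

Let $\mu^\eps=(1-\eps)\delta_v+\eps\delta_{v_1}$. By (SH) and Gronwall's lemma, $y[\mu^\eps](T)=y(T)+\eps\zeta+o(\eps)$. So we can fix $\eps\in(0,1)$ such that
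\[
|z-y[\mu^\eps](T)|<\phi(v)-\eps\kappa/3 .
\]
Put $U(t,\theta)=v_1(t)$ for $\theta\in[0,2\pi\eps)$ and $U(t,\theta)=v(t)$ otherwise. Apply Lemma \ref{lem:avg} to
\[
F_0=f(t,y[\mu^\eps],U)-f(t,y[\mu^\eps],\mu^\eps),\qquad F_1=0,\qquad F_2=\mathbf 1_{[0,2\pi\eps)}(\theta)-\eps .
\]
By \eqref{gron}, applied to $\mu^\eps$, we obtain $v'=U^\sharp\in\V$ with $\phi(v')<\phi(v)-\eps\kappa/3$ and $d_E(v,v')\le2\eps T$. This proves the Claim.

\medskip
Take $v_k\in\V$ with $\Delta(v_k)\to0$. Ekeland's principle \cite{Ek} gives $v_k^*\in\V$ such that
\[
\frac\kappa{6T}d_E(v_k,v_k^*)\le\phi(v_k),\qquad
\phi(v')\ge\phi(v_k^*)-\frac\kappa{6T}d_E(v_k^*,v')\quad\text{for all }v'\in\V .
\]
The first inequality and uniform continuity imply $\Delta(v_k^*)\to0$. The second inequality and the Claim then force $\phi(v_k^*)=0$ for large $k$. Thus the $v_k^*$ are feasible for large $k$, and $y[v_k^*]\to\hat y$ uniformly. \qed

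\subsection{Proof of the Spectral No-Gap Criterion (Theorem \ref{main})}
Theorems \ref{thm:chirp} and \ref{thm:C1} show that (i) implies (ii). Theorem \ref{thm:corr} shows that (ii) implies (iii). It remains to construct the counterexample, which also shows that (iii) implies (i). From now on $A$ is not thin.

\subsubsection{Reduction to a diagonal group}
For $\Lambda\subset\N$, let $Y=\ell^2(\Lambda;\C)$. Let $D$ multiply the coordinate of index $n$ by $n$. We use the same letter for its action on each factor of $Y\times Y$.

\begin{lma}\label{lem:quot}
There are a set $\Lambda\subset\N$ with $d^*(\Lambda)>0$ and bounded real-linear maps $P,K:X\to Y\times Y$ such that $P$ is onto and
\[
PAy=iDPy+Ky\qquad\text{for all $y$ in the domain of $A$}.
\]
\end{lma}

\begin{proof}
Subtracting a constant from $A$ only changes $K$, so we may assume $\|e^{tA}\|\le Me^{-t}$. By Lemma \ref{lem:thin}, there are a set $\Lambda_0$ of positive integers with $d^*(\Lambda_0)>0$ and unit vectors $x_n\in X_\C$ such that
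\[
|(in-A)x_n|\le C_0\qquad(n\in\Lambda_0).
\]
Put $x_{-n}=\overline{x_n}$. For $\sigma\ge1$ and $n\in\Z$, let $Q_n=\sigma(\sigma+in-A)^{-1}$. Then $\|Q_n\|\le M$, and on the domain of $A$
\begin{equation}\label{Qid}
Q_n(A-in)=\sigma(Q_n-I).
\end{equation}
Hence $|Q_nx_n-x_n|\le MC_0/\sigma$. Fix $\sigma$ so large that $|Q_n^4x_n-x_n|\le1/4$ for all $n\in\pm\Lambda_0$.

Up to a constant factor, the vectors $Q_ny$ are the Fourier coefficients of the $2\pi$-periodization of $\mathbf 1_{t\ge0}\,e^{-\sigma t}e^{tA}y$. By Parseval's identity, and the same argument for the adjoint semigroup,
\begin{equation}\label{bessel}
\sum_{n\in\Z}\big(|Q_ny|^2+|Q_n^*y|^2\big)\le C|y|^2 .
\end{equation}
Define $\ell_n(y)=\la Q_n^2y,x_n\ra$ and $e_n=Q_n^2x_n$. By \eqref{bessel}, the maps $y\mapsto(\ell_n(y))_n$ and $(a_n)\mapsto\sum a_ne_n$ are bounded between $X_\C$ and $\ell^2$.

We have $|\ell_n(e_n)-1|\le1/4$. For $m\ne n$ the resolvent identity gives $Q_nQ_m=\sigma(Q_n-Q_m)/(i(m-n))$, so
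\[
|\ell_n(e_m)|\le\|Q_nQ_m\|^2\le\frac{4M^2\sigma^2}{(m-n)^2}.
\]
Given an integer $q$, choose $\Lambda_1\subset\Lambda_0\cap[q,\infty)$ inside one residue class modulo $q$, with $d^*(\Lambda_1)>0$. Distinct points of $\Lambda_1\cup-\Lambda_1$ are at least $q$ apart. For large $q$, Schur's test shows that the matrix $(\ell_n(e_m))$ indexed by this set is within $1/2$ of the identity. It is therefore invertible, and $y\mapsto(\ell_n(y))_n$ maps $X_\C$ onto $\ell^2(\Lambda_1\cup-\Lambda_1;\C)$.

Given $(a_n)\in\ell^2(\Lambda_1;\C)$, take $y\in X_\C$ with $\ell_n(y)=a_n$ and $\ell_{-n}(y)=\overline{a_n}$. Since $\ell_n(\overline y)=\overline{\ell_{-n}(y)}$, we get $\ell_n(\operatorname{Re}y)=a_n$. So the real space $X$ is mapped onto $\ell^2(\Lambda_1;\C)$. By \eqref{Qid},
\[
\ell_n(Ay)=in\,\ell_n(y)+\sigma\la(Q_n^2-Q_n)y,x_n\ra .
\]
By \eqref{bessel}, the last term defines a bounded operator into $\ell^2$.

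It remains to pair the frequencies. There is $p\ge1$ with $d^*(\Lambda_1\cap(\Lambda_1-p))>0$. Otherwise, for every $k$, removing a set of density zero from $\Lambda_1$ would leave a set whose gaps all exceed $k$, and so $d^*(\Lambda_1)=0$. Choose $\Lambda\subset\Lambda_1\cap(\Lambda_1-p)$ inside one residue class modulo $2p$, with $d^*(\Lambda)>0$. Then $\Lambda$ and $\Lambda+p$ are disjoint subsets of $\Lambda_1$. The map
\[
Py=\big((\ell_n(y))_{n\in\Lambda},\ (\ell_{n+p}(y))_{n\in\Lambda}\big)
\]
has the required properties, the frequency shift $p$ being absorbed in $K$.
\end{proof}

\subsubsection{An operator that resonates with every switching}

\begin{lma}\label{lem:res}
Let $d^*(\Lambda)>0$. There are a smooth function $\chi_2$ with values in $[0,1]$ and support in $(T/3,2T/3)$, a bounded self-adjoint operator $B$ on $Y$, and $g\in Y$ with $|g|=1/3$, such that the following holds. For every measurable $u:[0,T]\to\{-1,1\}$,
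\[
g\notin(I-\Gamma_u)Y,\qquad\text{where}\quad\Gamma_u=\int_0^T\chi_2(t)u(t)\,e^{-itD}Be^{itD}dt .
\]
\end{lma}

\begin{proof}
\emph{Step 1: recurrent patterns.} Let $\delta=d^*(\Lambda)/2$. For every integer $L\ge1$, there are arbitrarily distant intervals of $L$ integers containing at least $\delta L$ points of $\Lambda$. Hence some $F_L\subset\{0,\dots,L-1\}$ with $\#F_L\ge\delta L$ has infinitely many translates contained in $\Lambda$.

Consider the probability measures
\[
\nu_L=\frac1{2\pi\,\#F_L}\Big|\sum_{n\in F_L}e^{int}\Big|^2dt\qquad\text{on }[-\pi,\pi].
\]
For $|t|\le1/L$ the sum has real part at least $\#F_L/2$. Thus $\nu_L([-1/L,1/L])\ge\delta/(4\pi)$. A subsequence of $(\nu_L)$ converges weakly to a measure $\nu$, and $\nu(\{0\})>0$. Choose $0<\tau<\min(\pi,T/3)$ such that
\[
\nu(\{0<|t|\le\tau\})\le\nu(\{0\})/2 .
\]
Let $\chi_2\not\equiv0$ be smooth, with values in $[0,1]$ and support in $(T/3,T/3+\tau)$. Put $c_0=\nu(\{0\})\|\chi_2\|_{L^2}^2/2$.

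\emph{Step 2: one matrix for each pattern of signs.} Let $(r_j)_{j\ge1}$ be an $L^1$-dense sequence in the set $\{\chi_2u:\ u\text{ measurable},\ u=\pm1\}$. The autocorrelation
\[
\alpha_j(t)=\int_\R r_j(t+s)r_j(s)\,ds
\]
is continuous and supported in $[-\tau,\tau]$. It satisfies $|\alpha_j|\le\alpha_j(0)=\|\chi_2\|_{L^2}^2$. Therefore $\int\alpha_j\,d\nu\ge c_0$. Choose $L_j$ with $\int\alpha_j\,d\nu_{L_j}\ge c_0/2$, and write $E_j=F_{L_j}$. Since $\widehat\alpha_j=|\widehat r_j|^2$, this means that
\begin{equation}\label{lower}
\frac1{2\pi\,\#E_j}\sum_{n,m\in E_j}|\widehat r_j(n-m)|^2\ge\frac{c_0}2 .
\end{equation}

Let $B_j$ be the matrix on $\ell^2(E_j;\C)$ with entries $\overline{\widehat r_j(n-m)}/(2\pi)$. Its complex conjugate is a compression of multiplication by $r_j$ on $L^2$ of an interval of length $2\pi$. So $B_j$ is Hermitian and $\|B_j\|\le1$. For real $r\in L^1(0,T)$, consider the Hermitian matrix
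\[
\Gamma^j(r)=\int_0^T r(t)\,e^{-itD}B_je^{itD}dt .
\]
It has norm at most $\|r\|_{L^1}$, and its entries are $\widehat r(n-m)\overline{\widehat r_j(n-m)}/(2\pi)$. The left-hand side of \eqref{lower} is the quadratic form of $\Gamma^j(r_j)$ at the constant unit vector. Consequently,
\begin{equation}\label{eig}
\|r-r_j\|_{L^1}\le c_0/4\quad\Longrightarrow\quad\Gamma^j(r)\text{ has an eigenvalue }\beta\ge c_0/4 .
\end{equation}

\emph{Step 3: assembling the blocks.} Consider the countably many indices $(j,k,l,m)$ with $j,k\ge1$, $1\le l\le16^k$ and $m\in E_j$. By Step 1 we can assign to each of them a translate of $E_j$ contained in $\Lambda$, so that these \emph{blocks} are pairwise disjoint. Identify the block $(j,k,l,m)$ with $E_j$, and define on it
\[
B=s_{k,l}B_j,\qquad s_{k,l}=\frac4{c_0}\,\frac l{16^k},\qquad g=\frac{2^{-j}\,8^{-k}}{\sqrt{\#E_j}}\ \mathbf 1_{\{m\}} .
\]
Outside the blocks, let $B$ and $g$ vanish. Then $B$ is self-adjoint, $\|B\|\le4/c_0$, and
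\[
|g|^2=\sum_{j\ge1}4^{-j}\sum_{k\ge1}16^k\,64^{-k}=\frac19 .
\]
Translating the frequencies of a block multiplies $e^{itD}$ there by a scalar of modulus one. Hence $\Gamma_u$ acts on the block $(j,k,l,m)$ as $s_{k,l}\Gamma^j(\chi_2u)$.

Suppose that $(I-\Gamma_u)\eta=g$ for some $u$ and some $\eta\in Y$. Choose $j$ with $\|\chi_2u-r_j\|_{L^1}\le c_0/4$. Let $\beta$ be given by \eqref{eig}, and let $\psi$ be a corresponding unit eigenvector. Choose $m\in E_j$ with $|\psi_m|\ge(\#E_j)^{-1/2}$. Since $0<1/\beta\le4/c_0$, for every $k$ there is $l$ such that
\[
|1-s_{k,l}\beta|\le\frac{4\beta}{c_0}\,16^{-k}.
\]
Take the scalar product of the equation with $\psi$ on the block $(j,k,l,m)$. This gives
\[
\frac{2^{-j}\,8^{-k}}{\#E_j}\le\frac{4\beta}{c_0}\,16^{-k}\,|\eta| ,
\]
which is false for large $k$.
\end{proof}

\subsubsection{The control system}\label{sec:system}
Take $\Lambda,P,K$ from Lemma \ref{lem:quot} and $\chi_2,B,g$ from Lemma \ref{lem:res}. Let $J$ be a bounded right inverse of $P$. Let $\chi_1,\chi_3\ge0$ be smooth functions with integral $1$, supported in $(0,T/3)$ and $(2T/3,T)$ respectively. Put
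\[
\FV=\FW=\{-1,1\}\times\{h\in Y:|h|\le1\}.
\]
For $\xi=(\xi^1,\xi^2)\in Y\times Y$ and $(u,h)\in\FW$, define
\[
G(t,\xi,u,h)=\Big(\big(\chi_1(t)+\chi_3(t)\big)h,\ \ \chi_1(t)h-\chi_2(t)\,u\,B\xi^1\Big).
\]
The remaining data are
\[
f(t,y,u,h)=J\big(G(t,Py,u,h)-Ky\big),\qquad\bar y=0,\qquad\FT=\{y:\ Py=(0,e^{iTD}g)\}.
\]
They satisfy (SH). Mild solutions are weak solutions, so by Lemma \ref{lem:quot} the function $\xi=Py$ solves, coordinate by coordinate,
\[
\dot\xi=iD\xi+G(t,\xi,u,h),\qquad\xi(0)=0 .
\]
The supports of $\chi_1,\chi_2,\chi_3$ follow one another. With $h_i=\int_0^T\chi_i(t)e^{-itD}h(t)\,dt$ for $i=1,3$, we therefore find
\begin{equation}\label{endpt}
e^{-iTD}\xi(T)=\big(h_1+h_3,\ (I-\Gamma_u)h_1\big).
\end{equation}
By Lemma \ref{lem:res}, \emph{no original process is feasible}.

Now consider the extended controls $\mu_h(t)=\frac12(\delta_{-1}+\delta_1)\otimes\delta_{h(t)}$. For them \eqref{endpt} holds with $\Gamma_u$ replaced by $0$. Let $\hat h(t)=e^{itD}g$ for $t\le T/2$ and $\hat h(t)=-e^{itD}g$ for $t>T/2$. Then $\hat\mu=\mu_{\hat h}$ is feasible; let $\hat y=y[\hat\mu]$.

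Along the controls $\mu_h$ the equation is linear in $(y,h)$. Hence $\zeta[\mu_h]=y[\mu_h](T)-\hat y(T)$. Add $e^{itD}a_1$ to $\hat h$ on $[0,T/2]$ and $e^{itD}a_3$ on $(T/2,T]$, where $|a_1|,|a_3|\le2/3$. By \eqref{endpt}, the resulting variation satisfies
\begin{equation}\label{onto}
P\zeta=e^{iTD}(a_1+a_3,\ a_1),\qquad|\zeta|\le C|P\zeta| .
\end{equation}
These vectors $P\zeta$ cover the ball of radius $1/3$ in $Y\times Y$.

If $\lambda$ is not orthogonal to $\ker P$, then $\E(\lambda)=+\infty$. Otherwise $\lambda=P^*\eta$ for some $\eta\in Y\times Y$, and by \eqref{support}
\[
\E(\lambda)\ge H(\lambda)\ge\frac{|\eta|}3\ge\frac{|\lambda|}{3\|P\|}.
\]
So \emph{the process $(\hat y,\hat\mu)$ is normal}.

Finally, suppose that $A$ generates a group. Add to $f$ a further control $h_0$, ranging in the closed unit ball of $\ker P$. Take $h_0=0$ in $\hat\mu$, and shrink the target to $\{\hat y(T)\}$. The equation for $\xi$ is unchanged, so there is still no feasible original process.

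The operator $\tilde A=A-JK$ generates a group, and $\hat\Phi(T,t)=e^{(T-t)\tilde A}$. Moreover $Pe^{t\tilde A}=e^{itD}P$ for $t\ge0$, and hence for all real $t$. So $\ker P$ is invariant under this group. The control $h_0(t)=T^{-1}e^{(t-T)\tilde A}z$ therefore produces any small $z\in\ker P$ as a variation. Variations in $h$ and in $h_0$ add, so by \eqref{onto} the vectors $\zeta[\mu]$ cover a ball of $X$ centred at $0$. By \eqref{support}, the process is normal. This completes the proof of Theorem \ref{main}. \qed

\begin{remark}[A finite gap at a normal minimizer]
In the system above, allow $u\in\{-1,0,1\}$ and minimize $\int_0^T(1-u^2)\,dt$, regarded as an additional unconstrained state. Then $\hat\mu$ is a normal global minimizer of the extended problem, with cost $0$. The original control $(0,\hat h)$ is feasible, with cost $T$. The proof of Lemma \ref{lem:res} used only that $\|\chi_2u-r_j\|_{L^1}\le c_0/4$ for some $j$. This still holds if $u$ vanishes on a set of measure at most $c_0/8$. So the original infimum lies in $[c_0/8,T]$.
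\end{remark}

\section{An application to dispersive and wave equations}\label{sec:appl}

\subsection{Arbitrary nonlinearities}
The scalar differential operators below act on the complex space $L^2$, or on any Sobolev space $H^s$. The wave equation is taken in its energy space.

\begin{cor}
Uniform normality excludes infimum gaps for all data satisfying {\rm (SH)} when $A$ is:
\begin{itemize}
\item[(a)] bounded, or the generator of an analytic semigroup;
\item[(b)] $\partial_x^3$, or $i|\partial_x|^\alpha$ with $\alpha>1$, on $\TT$;
\item[(c)] $i\Delta$ on a round sphere of any dimension, or on $\TT^2$.
\end{itemize}
It fails to do so, for some data satisfying {\rm (SH)} with a one-point target, when $A$ is:
\begin{itemize}
\item[(d)] $i|\partial_x|^\alpha$ on $\TT$ with $0<\alpha\le1$, or the generator of the wave equation on a bounded interval with Dirichlet conditions;
\item[(e)] $i\Delta$ on $\R^d$ with $d\ge1$, or on $\TT^d$ with $d\ge3$.
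\end{itemize}
\end{cor}

\begin{proof}
We apply Theorem \ref{main} and Lemma \ref{lem:thin}. In case (a), $\rho(\omega)\to0$ as $|\omega|\to\infty$. In case (b) and on spheres, the gaps between distinct eigenvalues tend to infinity.

On $\TT^2$ the frequencies are, up to sign, the sums of two squares. For a prime $p\equiv3\pmod 4$, such a sum avoids the $p-1$ nonzero multiples of $p$ modulo $p^2$. By the Chinese remainder theorem, the upper Banach density of these sums is at most
\[
\prod_p\Big(1-\frac{p-1}{p^2}\Big),
\]
the product being over any finite set of such primes. Their reciprocals have a divergent sum, so the density is $0$.

In case (d) and on $\R^d$, the set $Z_A$ has bounded gaps. On $\TT^d$ with $d\ge3$, it contains all positive integers congruent to $1$ modulo $4$, by the three-square theorem.
\end{proof}

\subsection{Switched potentials}
The operator $B$ of Lemma \ref{lem:res} is in general nonlocal. For particular local coefficients, Corollary \ref{cor:ind} may apply although $A$ is not thin. Consider
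\begin{align}
i\partial_ty&=-\Delta y+u(t)V(x)y+\mathbf 1_O\,h(t,x)&&\text{on }\TT^d,\label{schr}\\
\partial_t^2y&=\Delta y+u(t)V(x)y+\mathbf 1_O\,h(t,x)&&\text{on a bounded open set }\Omega\subset\R^d,\label{wave}
\end{align}
with state spaces $L^2(\TT^d;\C)$ and $H^1_0(\Omega)\times L^2(\Omega)$. Here $O$ is measurable, $u(t)\in\{0,1\}$ and $\|h(t)\|_{L^2}\le R$. Relaxation amounts to allowing $u(t)\in[0,1]$.

\begin{cor}
Let $V$ be real, bounded and measurable. In \eqref{schr} with $d\ge3$, assume also that $V$ is continuous. For either equation and any closed convex target, a uniformly normal feasible relaxed process has no infimum gap.
\end{cor}

\begin{proof}
We check \eqref{NRcond}. For \eqref{wave}, the operator $(y,\dot y)\mapsto(0,Vy)$ is compact. For \eqref{schr} with $d\le2$, the generator is thin.

For \eqref{schr} with $d\ge3$, first let $B$ be multiplication by $ae^{ik\cdot x}$, with $|a|=1$. Then $e^{(t-\tau)A}Be^{(\tau-s)A}$ maps $e^{im\cdot x}$ to $e^{i\tau\omega_m}e^{i(m+k)\cdot x}$, with $\omega_m$ real, up to a unimodular factor independent of $\tau$. By \eqref{vdc}, the norm in Definition \ref{def:nr} is $O(N^{-1/2})$. Since $\NR$ is a closed subspace, it contains multiplication by every continuous function.
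\end{proof}

In particular, under the hypotheses of Proposition \ref{prop:obs}, the final state of the relaxed process is reached \emph{exactly} with an on--off potential, along trajectories arbitrarily close to the relaxed one.

\appendix
\section{Appendix}

\subsection{Why normality has to be uniform}\label{app:lyap}
The following is Lyapunov's classical example; see \cite[Chapter IX]{DU}. Take $X=\ell^2$, $A=0$, $\FV=\FW=\{-1,1\}$, $\bar y=0$, $\FT=\{0\}$ and
\[
\dot y_k=2^{-k}\cos(k\pi t/T)\,u,\qquad k\ge0 .
\]
The cosines form an orthogonal basis of $L^2(0,T)$, so no original control is feasible. The extended control $\frac12(\delta_{-1}+\delta_1)$ is feasible, and for it
\[
\E(\lambda)=\int_0^T\Big|\sum_k2^{-k}\lambda_k\cos(k\pi t/T)\Big|\,dt>0\qquad\text{for all }\lambda\ne0 .
\]
Thus there is a gap, although $A$ is thin and there is no abnormal multiplier.

\subsection{A normal gap with a local coefficient}
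Take $X=L^2(\R;\R^2)$ and consider the transport system
\[
(\partial_t+\partial_x)y^1=(\chi_1+\chi_3)h,\qquad(\partial_t+\partial_x)y^2=\chi_1h-\chi_2\,u\,V(x)\,y^1,\qquad y(0)=0,
\]
with $u(t)\in\{-1,1\}$ and $\|h(t)\|_{L^2}\le1$. The functions $\chi_1,\chi_3$ are as in Section \ref{sec:system}. The function $\chi_2\ge0$ is smooth, supported in $(T/3,2T/3)$, and has integral $1$. The target is the point $(0,g(\cdot-T))$, where $g$ is continuous and positive and $\|g\|_{L^2}=1/3$. Exactly as in Section \ref{sec:system}, there is a normal feasible extended process in which $u$ has mean zero.

Let $(r_j)_{j\ge1}$ be an $L^1$-dense sequence in $\{\chi_2u:u=\pm1\}$. Choose a smooth $V$ with $|V|\le3$, vanishing for $x\le0$, such that
\[
\int_0^Tr_j(t)V(jT+t)\,dt\ge2\qquad\text{for all }j .
\]
Integrating along characteristics, we see that a feasible original control would provide $h_1\in L^2(\R)$ with
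\[
(1-\beta_u(x))\,h_1(x)=g(x),\qquad\beta_u(x)=\int_0^T\chi_2(t)u(t)V(x+t)\,dt .
\]
The function $\beta_u$ is smooth and $\beta_u(-T)=0$. If $\|\chi_2u-r_j\|_{L^1}\le1/3$, then $\beta_u(jT)\ge1$. So $\beta_u(x_0)=1$ for some $x_0$. Near $x_0$ the function $|h_1|$ is then bounded below by a positive multiple of $1/|x-x_0|$, which contradicts $h_1\in L^2$. Hence no original process is feasible.

\end{document}
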